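# Black-Box Attacks on Combinatorial UCB Cost a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reward poisoning is needed to control the combinatorial upper confidence bound algorithm (CUCB) when the adversary does not know the environment. Balasubramanian et al. (2024) showed that this cost can be exponential in the number $m$ of base arms. They gave no general attack and left the case of online shortest path open. We prove that the worst-case cost is a tower of exponentials of height $(1+o(1))m$. For the lower bound, we construct instances with affine rewards, constant gap and $n=m-O(\log m)$ targets, on which a budget $C$ below a quarter of the horizon succeeds with probability at most $(\log^* C)/n$. For the upper bound, we give one attack that works on every instance with positive gap. Its cost is a tower of matching height plus a term logarithmic in the horizon. Finally, we identify a structural condition under which the cost is polynomial. It covers online shortest path with edge costs in $[0,1]$. With edge costs in $[1,2]$, the same problem requires cost $2^{\Omega(\sqrt m)}$.

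## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly chooses a super arm and observes some of $m$ base arms. The model covers routing, ranking and coverage problems, and its standard algorithm is CUCB (Chen et al., 2013; Wang & Chen, 2017). In a reward poisoning attack, an adversary edits the observations so that the learner almost always plays a super arm from a target set $\mathcal M$.

Balasubramanian et al. (2024) showed that, in a known environment, the sign of a gap $\Delta_{\mathcal M}$ decides whether a cheap attack exists. When the gap is positive, CUCB can be controlled for $T$ rounds at a cost polynomial in the instance parameters and logarithmic in $T$.

They also found that an unknown environment changes the problem. The adversary must discover which target is attackable, and its only way to inspect a target is to make the victim play it. On their hard example this takes exponential cost.

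That result leaves the size of the effect undetermined. To our knowledge, no upper bound of any order was known for general instances, and their paper lists online shortest path as unresolved. We therefore ask:

> **RQ:** *How much protection does CUCB gain from the adversary's ignorance of the environment?*

### 1.1 Our contribution

Let $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=e^{\mathrm{Tow}(k)}$. Let $\log^*x$ be the least $k\ge0$ with $\mathrm{Tow}(k)\ge x$.

Our answer is that, in the worst case, **each inspected target costs one exponentiation** (Section 3). We construct instances on which making CUCB play $k$ different targets, even once each, takes more than $\mathrm{Tow}(k)$ corruptions (Theorem 3.1). Three targets already take more than $10^{24}$. In particular, no bound with a fixed number of nested exponentials holds for black-box attacks on CUCB.

We match this with a black-box attack for general monotone Lipschitz rewards and probabilistically triggered arms (Theorem 3.3). When the other parameters are polynomial in $m$, the two theorems place the worst-case height of the tower between $m-O(\log m)$ and $m+O(\log^*m)$. They also give the optimal success probability on the hard instances up to a vanishing error (Corollary 3.4).

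In Section 4 we show that the cost is polynomial for a class of *flat* problems, in which all super arms tie under full optimism. This settles online shortest path against CUCB for every nonzero gap. It also covers episodic reinforcement learning with known transitions and unknown rewards. Flatness cannot be dropped even for shortest path: adding one unit of delay to every edge makes the cost exponential in $\sqrt m$.

### 1.2 Related works

**Adversarial attacks on bandits and reinforcement learning.** Jun et al. (2018) and Liu & Shroff (2019) attack stochastic bandits at logarithmic cost without knowing the means. Wang et al. (2022) characterize attackable linear bandits. Aguilar Escamilla et al. (2026) treat linear MDPs, with a conditional black-box guarantee for a fixed target policy.

We use several ideas from this literature. Estimating the environment before attacking appears in Wang et al. (2022) and Rakhsha et al. (2021). The slow return of UCB to a suppressed arm is well known, and is exploited by Zuo (2020) and Xu et al. (2021). Here it works against the adversary. From Balasubramanian et al. (2024), the closest work, we take the gap, the final stage of our attacks, and the device of hiding one attackable target among many. Theorem 4.4 adapts their counting argument to a graph.

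**Corruption-tolerant bandits.** Lykouris et al. (2018) and Gupta et al. (2019) design learners that withstand corruption. Our learner is unmodified CUCB.

**Incentivized exploration.** A planner who persuades Bayesian agents to try every base arm also explores through another party's choices. Hu et al. (2022) do this in $\exp(\mathrm{poly}(m))$ rounds for combinatorial semi-bandits. Their planner controls recommendations, whereas our adversary controls observations.

## 2 Preliminary

### 2.1 Combinatorial semi-bandit

A CMAB problem has the following parts.

- **Arms.** There are $m$ base arms with outcomes in $[0,1]$, and finitely many super arms. The environment determines the mean vector $\mu$.
- **Triggering.** Super arm $S$ can trigger the arms in a set $\mathcal O_S$ of size at most $K$, where $1\le K\le m$. Given the past and the choice of $S$, each $i\in\mathcal O_S$ is triggered with probability at least $p^*>0$. Given also that it is triggered, its outcome has mean $\mu_i$. Triggered arms are observed.
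- **Reward.** The expected reward $r_S:[0,1]^m\to\mathbb R$ is nondecreasing in each coordinate and satisfies $|r_S(u)-r_S(v)|\le B\sum_{i\in\mathcal O_S}|u_i-v_i|$.

**CUCB algorithm.** Let $N_i(t)$ count the observations of arm $i$ before round $t$, and let $Z_i(t)$ be the sum of the values reported for them. The index of arm $i$ is $1$ if $N_i(t)=0$, and otherwise
$$U_i(t)=\min\Big\{1,\ \frac{Z_i(t)}{N_i(t)}+\sqrt{\frac{g(t)}{N_i(t)}}\Big\},\qquad g(t)=\tfrac32\ln t+\beta .$$
CUCB plays a super arm $S^{(t)}$ maximizing $r_S(U(t))$. Ties may be broken by any rule, possibly randomized, that uses the learner's history.

The constant $\beta\ge0$ is arbitrary. Wang & Chen (2017) use $\beta=0$, and Balasubramanian et al. (2024) use $\beta=\frac12\ln(4m/\delta)$.

### 2.2 Threat model

The adversary knows $\mathcal M$, the functions $r_S$ and $g$, the sets $\mathcal O_S$, and $p^*$. It does not know $\mu$. In each round it sees $S^{(t)}$ and the triggered outcomes, and replaces them by *reports* in $[0,1]$. Its *cost* is the number of reports that differ from the true outcome.

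An attack *succeeds with budget $C$ at horizon $T$* if, in the first $T$ rounds, its cost is at most $C$ and targets are played at least $T/2$ times. Our lower bounds apply to this weak goal. Our attacks achieve more, and every value they substitute is $0$ or $1$.

**Definition 2.1 (Gap; Balasubramanian et al., 2024).** Let $u\odot\mathcal O_S$ equal $u$ on $\mathcal O_S$ and $0$ elsewhere. Put
$$\Delta_S(u)=r_S(u)-\max_{S'\ne S}r_{S'}(u\odot\mathcal O_S),\qquad \Delta_{\mathcal M}=\max_{S\in\mathcal M}\Delta_S(\mu).$$

The *masking attack* for $S$ reports the truth on $\mathcal O_S$ and $0$ elsewhere. An adversary who knows a target with $\Delta_S(\mu)>0$ can use it to control CUCB at cost polynomial in the instance parameters times $\log T$ (their Corollary 3.7).

### 2.3 Selected applications of CMAB

**Online shortest path.** Base arms are edges, and super arms are the simple paths between two given vertices. For edge costs in $[0,1]$, an outcome is one minus the cost, and $r_S(u)=K-\sum_{e\in S}(1-u_e)$. For costs in $[1,2]$, an outcome is two minus the cost, and $r_S(u)=2K-\sum_{e\in S}(2-u_e)$.

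**Episodic reinforcement learning with known transitions.** Base arms are triples (step, state, action). Super arms are deterministic policies, identified when they agree wherever they are reached. The reward is $\sum_i d^\pi_i u_i$, where $d_i^\pi$ is the probability that policy $\pi$ visits $i$.

## 3 The Cost of Attack in Unknown Environment

We begin with the lower bound. Full proofs for this section are in Appendix A.

**Theorem 3.1 (Tower lower bound).** For every $n\ge2$ there is a CMAB problem with $m=n+4\lceil\log_2n\rceil$ base arms and $n$ targets, together with environments $\mu^1,\dots,\mu^n$, such that the following hold.

1. Rewards are affine, $B=p^*=1$, and $K=O(\log m)$. Every environment has $\Delta_{\mathcal M}=1/24$.
2. In every environment, a run in which CUCB plays $k\ge1$ different targets has cost greater than $\mathrm{Tow}(k)$.
3. Let $T\ge8n(2g(T)+1)$ and $C<T/4$. If the environment is drawn uniformly, every attack succeeds with budget $C$ at horizon $T$ with probability at most $(\log^*C)/n$.

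**Example 3.2 (Hard example).** Let $d=2\lceil\log_2n\rceil$. Choose distinct sets $I_1,\dots,I_n\subset[d]$ of size $d/2$, for instance from binary strings followed by their complements. None of these sets contains another.

The base arms are $a_1,\dots,a_n$ and $d$ pairs $(b_\ell,c_\ell)$. A super arm selects one option for each pair and adds up the resulting rewards. For a pair with values $(x,y)$, the options are:

| Option | Arms observed | Reward |
|---|---|---|
| left | $b_\ell$ | $x$ |
| right | $c_\ell$ | $y$ |
| mixed | both | $(1+x+y)/4$ |
| off | neither | $1/4$ |
| on | both | $x+y-1$ |

An *ordinary* super arm selects left, right or mixed for each pair, and all $3^d$ choices are available. The target $S_j$ selects on for $\ell\in I_j$ and off for the other pairs. It also observes $a_j$ and receives the additional reward $u_{a_j}-23/24$. Adding $d+1$ to every super arm makes all rewards nonnegative and changes no decision.

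In environment $\mu^J$, the arms $a_j$ with $j\ne J$ always return $0$. All other arms always return $1$.

*Proof sketch of Theorem 3.1.* A target is played only if its on pairs have both indices near $1$ and its off pairs have both indices near $0$. Changing targets therefore requires raising both indices of some pair.

Above $1/2$, an ordinary round observes only the arm with the larger index. No report can then raise the smaller index. It rises only through the growth of $g(t)$, which takes time exponential in the arm's number of observations.

That number is necessarily large. To lower a pair, the adversary must pass through the mixed option, which observes both arms, for long enough to outweigh the earlier reports. So both arms of every off pair have been observed in a constant fraction of all ordinary rounds. Each wait is thus exponential in the total of the previous waits. ∎

We now give the matching attack. It takes a margin $\Delta>0$ and a failure probability $\delta\in(0,1)$, and uses
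$$\epsilon=\min\Big\{1,\frac{\Delta}{10BK}\Big\},\quad \lambda=\ln\frac{6m^2}{\delta},\quad n_0=\Big\lceil\frac{\lambda}{\epsilon^2}\Big\rceil,\quad L(T)=\frac{8mK\,(g(T)+\lambda)}{p^*\epsilon^2}.$$

Call $S\in\mathcal M$ *viable* if some $v^S\in[0,1]^m$ satisfies $r_S(v^S)\ge r_{S'}(v^S)+\Delta$ for all $S'\ne S$. Viability does not depend on $\mu$. Every target with $\Delta_S(\mu)\ge\Delta$ is viable, as witnessed by $\mu\odot\mathcal O_S$.

Fix viable targets $S_1,\dots,S_h$ whose sets $\mathcal O_{S_k}$ together cover $\mathcal O_S$ for every viable $S$. We can take $1\le h\le\min\{m,|\mathcal M|\}$.

> **Algorithm 1: Attack in an unknown environment**
>
> 1. For $k=1,\dots,h$, run phase $k$ of a steering rule aimed at $S_k$. Record the true outcomes.
> 2. Let $\hat\mu$ be their empirical means. Choose a viable target $\hat S$ maximizing $\Delta_S(\hat\mu)$.
> 3. From then on, run the masking attack for $\hat S$.

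**General steering rule.** Let $s_0$ be the least positive integer such that
$$p^*\epsilon^2s\ge20m\,(g(s)+\lambda)\qquad\text{for all integers } s\ge s_0. \tag{1}$$
It is polynomial in $m,1/p^*,1/\epsilon,\beta$ and $\lambda$. Put $s_k=2^{s_{k-1}+1}$. Leave the first $s_0$ rounds unchanged, and let phase $k$ consist of the rounds in $(s_{k-1},s_k]$. When arm $i$ is observed in this phase, report $1$ if $Z_i(t)<N_i(t)\,v_i^{S_k}$, and $0$ otherwise.

**Theorem 3.3 (General black-box attack).** Suppose $\Delta_{\mathcal M}\ge\Delta$, and run Algorithm 1 with the general steering rule. With probability at least $1-\delta$, simultaneously for all $T$, both the cost and the number of non-target rounds are at most
$$\mathrm{Tow}(h+1+\log^*s_0)+L(T).$$

So for a fixed instance, ignorance does not change the $O(\log T)$ rate. Its effect is an additive term, and Theorem 3.1 shows that this term must be a tower.

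Indeed, take large $n$ and a horizon just above $4\,\mathrm{Tow}(n-1)$. The budget $\mathrm{Tow}(n-1)$ is then far larger than $L(T)$, yet it cannot achieve success probability $1-1/m$. At this confidence, the worst-case height is therefore at least $m-O(\log m)$. It is at most $m+O(\log^*m)$ whenever $s_0=\mathrm{poly}(m)$.

The bounds also agree at intermediate success probabilities.

**Corollary 3.4.** In Example 3.2, let $\beta\le n$, and define $L(T)$ with $\Delta=1/24$ and $\delta=1/n$. If $2L(T)\le C<T/4$, the optimal success probability in a uniformly drawn environment is
$$\min\Big\{1,\frac{\log^*C}{n}\Big\}-O\Big(\frac{\log^*n}{n}\Big).$$

## 4 Polynomial Attackability in Unknown Environment

Example 3.2 forces the adversary to lower indices by a constant amount. In many applications an arbitrarily small decrease is enough to redirect CUCB. Full proofs for this section are in Appendix B.

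**Definition 4.1 (Flat problem).** A CMAB problem is *flat* if both conditions hold:

1. There is a number $r^*$ such that $r_S(u)\le r^*$ for all $S$ and $u$, with equality exactly when $u_i=1$ for all $i\in\mathcal O_S$.
2. No set $\mathcal O_S$ is a proper subset of another.

**Flat steering rule.** Let $W$ be the least positive integer such that, with $G=g(2hW)$,
$$p^*W\ge4m\big(8h^2G+\sqrt{2hWG}+\lambda\big)\qquad\text{and}\qquad p^*W\ge4(n_0+\lambda). \tag{2}$$
Up to factors polynomial in $\beta$ and $\lambda$ and logarithmic in the other parameters, $W$ is at most $m^2h/p^{*2}+1/(p^*\epsilon^2)$.

Phase $k$ consists of the rounds in $(2(k-1)W,\,2kW]$. Put $\gamma_k=g(2kW)$ and $D_i(t)=N_i(t)-Z_i(t)$. When arm $i$ is observed in phase $k$, report $0$ if
$$i\notin\mathcal O_{S_k}\qquad\text{and}\qquad D_i(t)+1\le\sqrt{\gamma_k\,(N_i(t)+1)},$$
and report $1$ otherwise. The rule lowers competing indices just enough that they are all back at $1$ when the phase ends.

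**Theorem 4.2.** Suppose the problem is flat and $\Delta_{\mathcal M}\ge\Delta$. Run Algorithm 1 with the flat steering rule. With probability at least $1-\delta$, simultaneously for all $T$, both the cost and the number of non-target rounds are at most
$$\frac{6mKhW}{p^*\epsilon}+L(T).$$

**Corollary 4.3.** Consider online shortest path with costs in $[0,1]$, or episodic reinforcement learning with known transitions. For every target set with $\Delta_{\mathcal M}\ge\Delta$, CUCB can be attacked in an unknown environment at cost $\mathrm{poly}(m,1/p^*,1/\Delta,\beta,\log(1/\delta))\cdot\log T$, with probability at least $1-\delta$.

Conversely, suppose $\Delta_{\mathcal M}<0$. The proof of Theorem 3.6 of Balasubramanian et al. (2024) shows that CUCB, with their $\beta$, resists every budget $T^{1-\gamma}$ with fixed $\gamma>0$ at large horizons, even in a known environment. For these applications, the sign of a nonzero gap therefore decides attackability against CUCB in both settings.

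An adversary who knows $T$ needs no bound on the gap. It can use $\Delta=T^{-1/8}$, which costs a polynomial times $T^{3/8}\log T$ once $T\ge\Delta_{\mathcal M}^{-8}$.

A fixed delay per edge destroys flatness, and it changes the answer.

**Theorem 4.4.** For every $n\ge2$ there is an online shortest path problem with $m=8n^2+13n$ edges, costs in $[1,2]$, and $n$ environments, each with $\Delta_{\mathcal M}\ge1$, such that the following holds. Let $T\ge8n(2g(T)+1)$ and $1\le C<T/4$. In a uniformly drawn environment, every attack on CUCB succeeds with budget $C$ at horizon $T$ with probability at most $11(1+\ln C)/n$.

Constant success probability thus requires a budget of at least $\min\{T/4,\,2^{\Omega(\sqrt m)}\}$.

## 5 Discussions, Limitation, and Open Problems

**Horizon-tuned confidence bounds.** Our attacks rely on the growth of $g(t)$, and some such growth is necessary. If $g$ is replaced by a constant at least $1$, such as $\frac32\ln T$, inequality (5) below becomes impossible. CUCB then never plays two different targets in Example 3.2. Under the conditions of Theorem 3.1(3), no attack succeeds with probability above $1/n$, however large the horizon.

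**Intermediate problems.** For shortest path with costs in $[1,2]$, our bounds leave a range between exponential and tower. We also do not know whether a tower occurs in online influence maximization.

**Limitation.** All results concern CUCB with an exact oracle and a nonzero gap. The lower bound uses the fact that the smaller index of a pair is not selected. This fails for Thompson sampling, where the answer may be much smaller. The upper bounds count corruptions, and do not bound the computation needed for an implicitly given target set.

## 6 Conclusion

Against CUCB, an adversary who does not know the environment can attack every instance with positive gap at a cost logarithmic in the horizon. In the worst case it must also pay a tower of exponentials, with one level for each target it inspects. For flat problems, including online shortest path with costs in $[0,1]$, this additional cost is polynomial.

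## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1

We first prove two lemmas used in both lower bounds, and then analyze Example 3.2.

**Lemma A.1 (Index dynamics).** For any reports and any $t\le t'$:

(a) $N_i(t)U_i(t)\le N_i(t')U_i(t')$.

(b) If $U_i(t)<1$, then $g(t)>1$, $N_i(t)\ge g(t)/U_i(t)^2$, and $Z_i(t)\le U_i(t)N_i(t)$.

(c) If $N_i(t)\ge1$, then
$$U_i(t')-U_i(t)\le\frac{N_i(t')-N_i(t)}{N_i(t)}+\frac{\sqrt{g(t')}-\sqrt{g(t)}}{\sqrt{N_i(t)}}.$$

*Proof.* For (a), note that $N_iU_i=\min\{N_i,Z_i+\sqrt{gN_i}\}$, and that $N_i$, $Z_i$ and $g$ are nondecreasing.

For (b), an index below $1$ requires an earlier observation. Hence $t\ge2$ and $g(t)\ge\frac32\ln2>1$. The other claims follow from $U_i=Z_i/N_i+\sqrt{g/N_i}$.

For (c), use $Z_i(t')\le Z_i(t)+N_i(t')-N_i(t)$ and $N_i(t')\ge N_i(t)$ in the untruncated index. Truncation at $1$ is monotone and 1-Lipschitz. ∎

**Lemma A.2 (Search).** Let $p^*=1$ and $\mathcal M=\{S_1,\dots,S_n\}$, and let the sets $A_j\subseteq\mathcal O_{S_j}$ be disjoint. For $J\in\{0,\dots,n\}$, let $\mu^J$ have outcome $0$ on $\bigcup_{j\ne J}A_j$ and outcome $1$ elsewhere. Let $T\ge8n(2g(T)+1)$ and $C<T/4$. Suppose that:

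- CUCB observes arms of $A_j$ only when it plays $S_j$;
- whenever it plays $S_j$, some arm of $A_j$ has index at least $7/8$;
- in each of $\mu^1,\dots,\mu^n$, a run of cost at most $C$ contains at most $k$ different targets.

Then, for $J$ uniform in $[n]$, every attack succeeds with budget $C$ at horizon $T$ with probability at most $k/n$.

*Proof.* Suppose that $S_j$, with $j\ne J$, is played $T_j\ge1$ times. At its last play, some arm of $A_j$ has $N=T_j-1$ observations and a report sum $Z$ with $Z+\sqrt{g(T)N}\ge7N/8$. Since $\sqrt{g(T)N}\le N/8+2g(T)$,
$$Z\ge\tfrac34T_j-2g(T)-1 .$$
The true outcomes of this arm are $0$, so at least $Z$ of them were corrupted.

If targets are played at least $T/2$ times and $S_J$ is never played, the cost is therefore at least $3T/8-n(2g(T)+1)\ge T/4>C$. So in a successful run, $S_J$ is among the first $k$ different targets played.

Fix the randomness of the adversary and of the tie-breaking rule. The runs in $\mu^J$ and $\mu^0$ agree up to and including the first selection of $S_J$. Success thus requires $S_J$ to be among the first $k$ different targets of the run in $\mu^0$. That list does not depend on $J$. ∎

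We turn to Example 3.2, ignoring the common constant $d+1$. Let $\phi(x,y)=\max\{x,y,(1+x+y)/4\}$. The best ordinary reward is the sum of $\phi$ over the pairs. Relative to $\phi$, the off option loses at least $(x+y)/4$ and the on option loses at least $1-\min\{x,y\}$. Both losses are nonnegative.

Hence, if CUCB plays $S_j$,
$$(1-U_{a_j})+\sum_{\ell\in I_j}\big(1-\min\{U_{b_\ell},U_{c_\ell}\}\big)+\sum_{\ell\notin I_j}\frac{U_{b_\ell}+U_{c_\ell}}4\le\frac1{24}. \tag{3}$$
In particular, $a_j$ and the arms of every on pair have index at least $23/24$. The arms of every off pair have index at most $1/6$.

If CUCB plays an ordinary super arm, each selected option attains $\phi$. For a pair with indices $(x,y)$, this gives
$$\text{left}\Rightarrow x\ge\max\{y,\tfrac13\},\qquad \text{right}\Rightarrow y\ge\max\{x,\tfrac13\},\qquad \text{mixed}\Rightarrow\max\{x,y\}\le\tfrac12. \tag{4}$$

Let $R(t)$ be the number of ordinary rounds before $t$. Let $H_\ell(t)=\min\{N_{b_\ell}(t),N_{c_\ell}(t)\}$.

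**Lemma A.3 (Off pairs have many observations).** If $S_j$ is played in round $t$ and $\ell\notin I_j$, then $H_\ell(t)\ge\max\{36,R(t)/4\}$.

*Proof.* Drop the subscript $\ell$. Both indices are at most $1/6$, so Lemma A.1(b) gives $H(t)\ge36$.

Among the rounds before $t$, let $Y$ observe both arms, $Y_b$ observe only $b$, and $Y_c$ observe only $c$. Suppose $Y_b\ge1$, and let $\tau$ be the last round that observes only $b$. Then $N_b(\tau)\ge Y_b-1$, and $U_b(\tau)\ge1/3$ by (4). Lemma A.1(a) gives
$$Y+Y_b=N_b(t)\ge2N_b(\tau)\ge2Y_b-2 .$$
So $Y_b\le Y+2$, which also holds when $Y_b=0$. Likewise $Y_c\le Y+2$.

Every ordinary round observes at least one of the two arms. Therefore $R(t)\le3Y+4\le3H(t)+4\le4H(t)$. ∎

**Lemma A.4 (Changing targets is slow).** Suppose $S_j$ is played in round $t$, a different target $S_{j'}$ is played in round $t'>t$, and all rounds in between are ordinary. Let $\ell\in I_{j'}\setminus I_j$ and $H=H_\ell(t)$. Then $R(t')\ge36\,e^{H/9}$.

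*Proof.* Put
$$w(s)=\min\{U_{b_\ell}(s),U_{c_\ell}(s)\},\qquad \eta_s=\frac{\sqrt{g(s+1)}-\sqrt{g(s)}}{\sqrt H}.$$
Let $\tau$ be the last round in $[t,t')$ in which the option of pair $\ell$ is off or mixed. It exists because round $t$ qualifies. By (3) and (4), $w(\tau)\le1/2$. Applying Lemma A.1(c) to an arm attaining the minimum gives
$$w(\tau+1)\le\tfrac12+\tfrac1H+\eta_\tau .$$

In each round $s\in(\tau,t')$, the option is left or right. By (4), the unobserved arm attains $w(s)$, including when the two indices tie. Lemma A.1(c) applied to that arm gives $w(s+1)\le w(s)+\eta_s$.

Sum these inequalities, and use $w(t')\ge23/24$ and $H\ge36$:
$$\frac{\sqrt{g(t')}-\sqrt{g(t)}}{\sqrt H}\ge\frac{23}{24}-\frac12-\frac1{36}=\frac{31}{72}>\frac1{\sqrt6}. \tag{5}$$
It follows that
$$\tfrac32\ln(t'/t)=g(t')-g(t)\ge\big(\sqrt{g(t')}-\sqrt{g(t)}\big)^2\ge H/6,$$
so $t'\ge t\,e^{H/9}$.

Finally, $t\ge H+1\ge37$ and $e^{H/9}\ge e^4>38$. Hence
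$$R(t')\ge t'-t-1\ge37\,(e^{H/9}-1)-1\ge36\,e^{H/9}. \qquad ∎$$

*Proof of Theorem 3.1.* **Part 1.** At the vector $\mu^J\odot\mathcal O_{S_J}$, the on pairs of $S_J$ have values $(1,1)$ and its off pairs have values $(0,0)$. All its options attain $\phi$, so it beats the best ordinary arm by $1/24$.

A target $S_j$ with $u_{a_j}=0$ is always worse than the best ordinary arm. Thus $\Delta_{S_J}(\mu^J)=1/24$, and the other targets have negative gap. The remaining claims are immediate from the construction, with $K=2d$.

**Part 2.** Let $\rho(t)=\max\{4,R(t)/36\}$, which is nondecreasing. By Lemma A.3, every off pair has $H_\ell(t)\ge9\rho(t)$ in a target round $t$.

Consider two consecutive target rounds $t<t'$ that use different targets $S_j$ and $S_{j'}$. The set $I_{j'}\setminus I_j$ is nonempty, so Lemma A.4 gives $\rho(t')\ge e^{\rho(t)}$. At the first play of the $k$-th different target, at least $k-1$ such changes have occurred. In that round $\rho\ge\exp^{(k-1)}(4)$, where the superscript denotes iteration.

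This target has an off pair $\ell$. Both its arms have true outcome $1$, and both satisfy $Z\le N/6$ by Lemma A.1(b). So at least five sixths of their observations were corrupted, and the cost is at least
$$\tfrac53H_\ell\ge15\exp^{(k-1)}(4)>\mathrm{Tow}(k).$$
For $k=3$, the middle expression exceeds $10^{24}$.

**Part 3.** By Part 2, a run of cost at most $C$ contains at most $\log^*C$ different targets. Apply Lemma A.2 with $A_j=\{a_j\}$. Its index condition follows from (3). ∎

### A.2 Proof of Theorem 3.3

We first define a good event, and then analyze steps 2 and 3 of Algorithm 1 for any steering rule. Throughout we use $\lambda>1$, $\epsilon\le1$ and $n_0\le2\lambda/\epsilon^2$.

**Lemma A.5 (Good event).** Fix a deterministic set $\Sigma\ni0$ of at most $h+1$ times. With probability at least $1-\delta$, the following holds for all $\sigma\in\Sigma$, all arms $i$ and all $t>\sigma$.

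Among the rounds in $(\sigma,t]$, let $P$ count those whose super arm can trigger $i$. Let $N$ count those in which $i$ is observed, and let $X$ be the sum of these true outcomes. Then
$$P\le\frac{2(N+\lambda)}{p^*}\qquad\text{and}\qquad|X-N\mu_i|\le\epsilon\max\{N,n_0\}. \tag{6}$$

*Proof.* Since $1-p^*(1-e^{-1})\le e^{-p^*/2}$, the process $\exp(p^*P/2-N)$ is a supermartingale in $t$. By Hoeffding's lemma, so are the two processes $\exp(\pm4\epsilon(X-N\mu_i)-2\epsilon^2N)$.

By Ville's maximal inequality, each of these ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. There are at most $3m(h+1)\le6m^2$ processes in all. If none exceeds $e^\lambda$, the first bound holds, and
$$|X-N\mu_i|\le\frac{\epsilon N}2+\frac{\lambda}{4\epsilon}\le\epsilon\max\{N,n_0\}. \qquad ∎$$

On this event, for every $Q\ge0$,
$$\#\{t:\ N_i(t)\le Q\text{ for some }i\in\mathcal O_{S^{(t)}}\}\le\frac{2m(Q+1+\lambda)}{p^*}. \tag{7}$$
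To see this, fix $i$ and apply (6) with $\sigma=0$ at any round counted because of $i$. There $N\le Q+1$. Then sum over $i$.

**Lemma A.6 (Commitment).** Assume the good event. Suppose steering ends with round $s\in\Sigma$, and that at the end of this round:

(i) every arm of $\mathcal O_{S_1}\cup\dots\cup\mathcal O_{S_h}$ has at least $n_0$ observations;

(ii) every arm satisfies $N_i-Z_i\le\sqrt{g(s')N_i}$, for some integer $s'\ge s$.

Then, for all $T$, both the cost and the number of non-target rounds are at most
$$K\Big(s'+\frac{2ms}{p^*\epsilon}\Big)+L(T).$$

*Proof.* By (i) and (6), $|\hat\mu_i-\mu_i|\le\epsilon$ on $\mathcal O_S$ for every viable $S$. Hence $|\Delta_S(\hat\mu)-\Delta_S(\mu)|\le2BK\epsilon$ for these targets. One of them has gap at least $\Delta$, so
$$\Delta_{\hat S}(\mu)\ge\Delta-4BK\epsilon\ge6BK\epsilon .$$
With $v=\mu\odot\mathcal O_{\hat S}$, this says that $r_{\hat S}(v)\ge r_S(v)+6BK\epsilon$ for every $S\ne\hat S$.

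Fix $t\in(s',T]$ and an arm $i$. Write $N,Z$ for its statistics in round $t$, and $N^0,Z^0$ for those at the end of round $s$.

*Lower bound on the indices.* Let $i\in\mathcal O_{\hat S}$. By (ii), $Z^0+\sqrt{g(t)N}\ge N^0\ge N^0\mu_i$. The later reports are truthful and $N\ge n_0$, so (6) gives $Z-Z^0\ge(N-N^0)\mu_i-\epsilon N$. Adding the two inequalities yields $U_i(t)\ge v_i-\epsilon$. By monotonicity and the Lipschitz bound,
$$r_{\hat S}(U(t))\ge r_{\hat S}(v)-BK\epsilon .$$

*Upper bound on the indices.* Put $Q=n_0+s/\epsilon+g(T)/\epsilon^2$, and let $i$ be any arm with $N>Q$. Then $Z\le s+Nv_i+\epsilon N$. This follows from (6) if $i\in\mathcal O_{\hat S}$, and from the zero reports otherwise. Hence $U_i(t)\le v_i+3\epsilon$.

If $S\ne\hat S$ and all arms of $\mathcal O_S$ have more than $Q$ observations, it follows that
$$r_S(U(t))\le r_S(v)+3BK\epsilon<r_{\hat S}(U(t)),$$
so $S$ is not played. By (7), the number of rounds in $(s',T]$ that do not play $\hat S$ is at most
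$$\frac{2m(Q+1+\lambda)}{p^*}\le\frac{2ms}{p^*\epsilon}+\frac{L(T)}K .$$
Each of these rounds, and each of the first $s'$ rounds, costs at most $K$. All other rounds play $\hat S$ and cost nothing. ∎

*Proof of Theorem 3.3.* Assume the good event for $\Sigma=\{0,s_h\}$. Consider phase $k$, and write $v=v^{S_k}$.

At the start of the phase, $|Z_i-N_iv_i|\le s_{k-1}$. A report raises $Z_i-N_iv_i$ by an amount in $[0,1]$ if it is negative, and lowers it by such an amount otherwise. So the bound persists. Also $|Z_i-N_iv_i|\le N_i$ always holds. Throughout the phase, therefore,
$$|Z_i-N_iv_i|\le\sqrt{s_{k-1}N_i}.$$

For $t\in(s_k/2,s_k]$ we have $g(t)\ge\frac32s_{k-1}\ln2\ge s_{k-1}$. Hence
$$v_i\le U_i(t)\le v_i+2\sqrt{g(s_k)/N_i(t)} .$$
In such a round, suppose all arms of some $S\ne S_k$ have more than $g(s_k)/\epsilon^2$ observations. Then
$$r_S(U(t))\le r_S(v)+2BK\epsilon<r_{S_k}(v)\le r_{S_k}(U(t)),$$
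so $S$ is not played. By (7) and (1), the number of plays of $S_k$ is at least
$$\frac{s_k}2-\frac{2m\,(g(s_k)/\epsilon^2+1+\lambda)}{p^*}\ge\frac{2(n_0+\lambda)}{p^*}.$$
By (6), every arm of $\mathcal O_{S_k}$ is observed at least $n_0$ times. This proves condition (i) of Lemma A.6 with $s=s_h$.

Condition (ii) holds with $s'=2^s$, because $N_i-Z_i\le N_i\le\sqrt{sN_i}$ and $g(s')\ge s$.

Finally, (1) gives $s\ge20m/(p^*\epsilon^2)\ge20$. So the first term in Lemma A.6 is at most $s(2^s+s^2)\le e^s$. Since $s_k\le e^{s_{k-1}}$ for every $k$,
$$e^s\le\exp^{(h+1)}(s_0)\le\mathrm{Tow}(h+1+\log^*s_0). \qquad ∎$$

### A.3 Proof of Corollary 3.4

The assumptions give $T>8L(T)\ge8n(2g(T)+1)$. So the upper bound on the success probability follows from Theorem 3.1(3).

For the lower bound, note that $s_0=\mathrm{poly}(n)$, so $\log^*s_0=O(\log^*n)$. Put $k=\min\{n,\ \log^*C-\log^*s_0-3\}$. If $k<1$, there is nothing to prove.

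Otherwise, run Algorithm 1 with target set $\{S_1,\dots,S_k\}$. With probability at least $(k/n)(1-1/n)\ge(k-1)/n$, we have $J\le k$ and the conclusion of Theorem 3.3 holds. The cost and the number of non-target rounds are then at most
$$\mathrm{Tow}(\log^*C-2)+L(T)\le\ln C+C/2\le C<T/4,$$
so the attack succeeds. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.2

Assume the good event for $\Sigma=\{0,2W,\dots,2hW\}$. By the definition of the index,
$$U_i(t)=1\iff D_i(t)\le\sqrt{g(t)N_i(t)}. \tag{8}$$

During steering, $D_i$ counts the zeros reported for arm $i$. The rule ensures that $D_i\le\sqrt{\gamma_kN_i}$ after every round of phase $k$. For $k=h$, this is condition (ii) of Lemma A.6 with $s'=s=2hW$.

It remains to prove condition (i). Fix a phase $k$. An arm $i\in\mathcal O_{S_k}$ receives no zeros in this phase. If $k=1$, then $D_i=0$. If $k>1$, then $D_i\le\sqrt{\gamma_{k-1}N_i}$ and $\gamma_{k-1}\le g(t)$. In both cases, (8) shows that its index is $1$ throughout the phase.

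So $S_k$ attains $r^*$ in every round of the phase, and hence so does the played super arm. By flatness, every observed arm has index $1$.

Now let $t$ lie in the first half of the phase. Then
$$\gamma_k-g(t)\ge\frac32\ln\frac{2k}{2k-1}\ge\frac3{4h},\qquad\text{so}\qquad\sqrt{\gamma_k}-\sqrt{g(t)}\ge\frac3{8h\sqrt G}.$$
Suppose an arm $i\notin\mathcal O_{S_k}$ is observed in round $t$ and receives the report $1$. The steering rule and (8) give
$$\sqrt{\gamma_k(N_i(t)+1)}<D_i(t)+1\le\sqrt{g(t)(N_i(t)+1)}+1 .$$
Therefore $N_i(t)+1<8h^2G$. So this happens at most $8h^2G$ times for arm $i$.

The arm also receives at most $\sqrt{2hWG}$ zeros in total. It is thus observed at most $8h^2G+\sqrt{2hWG}$ times in the first half of the phase. By (6) and (2), it belongs to $\mathcal O_{S^{(t)}}$ in at most $W/(2m)$ of these $W$ rounds.

Summing over $i$, at least $W/2$ rounds satisfy $\mathcal O_{S^{(t)}}\subseteq\mathcal O_{S_k}$. By the second flatness condition, the two sets are equal in those rounds. By (6) and (2), each arm of $\mathcal O_{S_k}$ is observed at least $p^*W/4-\lambda\ge n_0$ times.

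This proves (i). Lemma A.6 with $s'=s=2hW$ gives the stated bound. ∎

### B.2 Proof of Corollary 4.3

Both problems have $B=1$, so it suffices to check flatness.

For shortest path, take $r^*=K$. The edge set of a simple path cannot properly contain that of another path with the same endpoints.

For reinforcement learning, take $r^*$ to be the episode length. The weights $d_i^\pi$ sum to $r^*$ and are positive exactly on $\mathcal O_\pi$, which gives the first condition. Suppose $\mathcal O_{\pi'}\subseteq\mathcal O_\pi$. By induction on the step, the two policies reach the same states and choose the same actions there. Hence $\mathcal O_{\pi'}=\mathcal O_\pi$. ∎

### B.3 Proof of Theorem 4.4

**Construction.** Let $q=4n$. The graph consists of:

- a *spine* $z_0,z_1,\dots,z_{2q}$, whose ends are the source and the destination;
- a *bypass* of $3q/2$ edges from $z_0$ to $z_{2q}$;
- for each $j\in[n]$, a *chord* $A_j$ of $2q-1$ edges from $z_{4j}$ to $z_{4j+q}$.

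The bypass and the chords have their own interior vertices. There are $8n^2+13n$ edges, which may be undirected or directed toward the destination.

Target $S_j$ follows the spine, except that it takes $A_j$ and skips $q$ spine edges. It has $3q-1$ edges. In environment $\mu^J$, the edges of the chords $A_j$ with $j\ne J$ cost $2$, and all other edges cost $1$. In terms of outcomes, these are the environments of Lemma A.2.

Under any index vector, the bypass costs at most $3q$. A path with two chords costs at least $4q-2>3q$. So CUCB only plays the spine, the bypass or a target.

Under masking for $S_J$ in environment $\mu^J$, the path $S_J$ costs $3q-1$ and every other path costs at least $3q$. Thus $\Delta_{\mathcal M}\ge1$.

If $S_j$ is played, comparing it with the bypass and with the spine gives
$$\sum_{e\in S_j}(1-U_e)\le1\qquad\text{and}\qquad\sum_{e\text{ skipped by }S_j}U_e\le1. \tag{9}$$
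Since $|A_j|\ge15$, some edge of $A_j$ has index at least $7/8$. The first two hypotheses of Lemma A.2 therefore hold.

**Growth of the counts.** Let $R(t)$ now be the number of plays of the spine before round $t$, and put $\Phi(t)=R(t)+g(t)$. By Lemma A.1(b), a spine edge with $U_e(t)\le1/2$ satisfies
$$N_e(t)\ge\max\{R(t),4g(t)\}\ge\tfrac45\Phi(t). \tag{10}$$

Consider consecutive target rounds $t<t'$ that use different targets $S_j$ and $S_{j'}$. At least four spine edges are skipped by $S_j$ and used by $S_{j'}$. By (9), one of them satisfies $U_e(t)+1-U_e(t')\le1/2$. Its index rises by at least $1/2$, and (10) applies to it at time $t$.

In the rounds $[t,t')$, this edge is observed only when the spine is played. So $N_e(t')-N_e(t)=R(t')-R(t)$. Put $x=(\Phi(t')-\Phi(t))/N_e(t)$. Lemma A.1(c) gives $1/2\le x+\sqrt x$, and hence $x>1/8$. Together with (10), this yields
$$\Phi(t')\ge1.1\,\Phi(t).$$

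**Cost.** In every target round, (9) provides a skipped edge with index at most $1/2$. By Lemma A.1(b), $\Phi>1$ in that round. The true outcome of this edge is $1$, so at least half of its observations were corrupted. By (10), the cost so far is at least $0.4\,\Phi$.

Playing $k$ different targets therefore costs at least $0.4\cdot1.1^{k-1}$. A run of cost at most $C$ contains at most $1+\log_{1.1}(2.5C)\le11(1+\ln C)$ different targets. Lemma A.2 completes the proof. ∎
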